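\documentclass[final]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Corollary}{Corollary}

\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}[1]{\langle #1\rangle}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\begin{document}

\begin{frontmatter}
\title{Joint and Lower Spectral Radii for the Generalized Partition Function in an Arbitrary Base}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The number of expansions of an integer in base $p$ with digits $0,\dots,c-1$, where $c>p\ge2$, has upper and lower growth exponents governed by the joint and the lower spectral radius of $p$ zero-one matrices. We give a rule, in terms of the digit sum of $c$, which assigns to each radius an extremal product of length one or two. In the first part we prove a rearrangement inequality acting on all scales at once, and deduce the rule for all $p$ and $c$ whenever the assigned product has length one. This determines both exponents when $p$ and $c$ are odd, and one of them when $p$ is even. In the second part we prove the rule for products of length two, for each fixed base and all but finitely many $c$; the threshold is not explicit. Thus in every base both exponents are determined for all sufficiently large $c$.
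\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $\F$ be a finite family of square matrices and let $\F_k$ be the set of its products of length $k$. The joint spectral radius (JSR) \cite{RS} and the lower spectral radius \cite{Gu} are
\[
\hat\rho=\lim_{k\to\infty}\max_{A\in\F_k}\|A\|^{1/k},\qquad
\check\rho=\lim_{k\to\infty}\min_{A\in\F_k}\|A\|^{1/k}.
\]
The family has the finiteness property if $\hat\rho=\rho(A)^{1/k}$ for some $A\in\F_k$. This can fail \cite{BM}. Liu and Xiao \cite{LX} proved it when at most one matrix has rank greater than one. For families coming from applications it is usually checked by computer, one family at a time.

The first benchmark in \cite{LX} is the generalized partition function. For integers $c>p\ge 2$, let $f_{p,c}(n)$ be the number of expansions $n=\sum_j a_jp^j$ with $0\le a_j<c$. Put $D=\lceil (c-1)/(p-1)\rceil$, and define $\F=\{A_0,\dots,A_{p-1}\}$ by
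\[
(A_i)_{tu}=\begin{cases}1,&0\le i-t+pu<c,\\ 0,&\text{otherwise},\end{cases}\qquad 0\le t,u<D.
\]
Then
\begin{equation}\label{exps}
\limsup_{n\to\infty}\frac{\log f_{p,c}(n)}{\log n}=\log_p\hat\rho,\qquad
\liminf_{n\to\infty}\frac{\log f_{p,c}(n)}{\log n}=\log_p\check\rho .
\end{equation}

The problem of finding these exponents goes back to Reznick \cite{Re}, who treated $p=2$ with $c$ even or $c=3$. Protasov \cite{Pr} introduced the matrix formulation and settled $p=2$ for odd $c\le13$. He conjectured that for $p=2$ and every odd $c$, one radius is attained by $A_0$ and the other by $A_0A_1$. The two radii are known to differ in this case \cite{PV}. Less is known in other bases. The maximal order for $c=p+1$ was found in \cite{De,CS}. The pair $(p,c)=(3,14)$ was estimated by conic programming in \cite{PJB} and by rank-one approximation in \cite{LX}. Guglielmi and Protasov \cite{GP} computed exact values for further individual pairs by means of invariant polytopes.

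We propose one answer for all bases. Let $s(c)$ be the sum of the base-$p$ digits of $c$. For an integer $\sigma$, let $i\in\{0,\dots,p-2\}$ be congruent to $\lfloor(\sigma-1)/2\rfloor$ modulo $p-1$, and set
\[
r(\sigma)=\begin{cases}\rho(A_i),&\sigma\text{ odd},\\ \rho(A_iA_{i+1})^{1/2},&\sigma\text{ even}.\end{cases}
\]
The \emph{digit-sum rule} is the pair of equalities
\begin{equation}\label{rule}
\hat\rho=r\big(s(c)\big),\qquad \check\rho=r\big(s(c)+p-1\big).
\end{equation}
Our main results are the following.
\begin{enumerate}
\item[(i)] For all $c>p\ge2$, each equality in \eqref{rule} holds whenever its argument is odd (Theorem \ref{odd}). This gives both radii if $p$ and $c$ are odd, and one of them if $p$ is even.
\item[(ii)] For every $p\ge2$, both equalities hold for all but finitely many $c$ (Theorem \ref{even}). We obtain no explicit bound for the possible exceptions.
\end{enumerate}
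So in each base all but finitely many of these families have the finiteness property, with a product of length at most two, although their dimension is unbounded. The special case $p=2$ gives Protasov's conjecture for large $c$.

Result (i) is combinatorial. It rests on a discrete, multiscale analogue of the classical fact that convolution preserves symmetric unimodality on the circle (see \cite{BT} for rearrangements on circles and spheres). For (ii) we pass to a scalar potential, as in the theory of $g$-measures \cite{Ke}, and use the idea from ergodic optimization that a strictly optimal periodic orbit survives perturbation \cite{YH}. For most large $c$ the potential is close to a cosine, which for $p=2$ is the function studied by Bousch \cite{Bo}. Other limit shapes also occur, and we determine them. Some are flat at the extremum. There perturbation gives no information, and we use an exact recurrence instead.

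Section 2 proves (i) and Section 3 proves (ii). Examples are given in Section 4, and Section 5 contains concluding remarks.

\section{Extremal products of length one}

If $p\mid c$, then all rows of all $A_i$ have sum $c/p$, and \eqref{rule} is trivial. From now on we assume $p\nmid c$ and put $q=\lfloor c/p\rfloor$. We write $\T=\mathbb R/\Z$, and $\dist{x}$ for the distance from $x$ to the nearest integer.

\subsection{Counting digit strings}

Let $N_k(n)$ be the number of strings $(a_0,\dots,a_{k-1})\in\{0,\dots,c-1\}^k$ with $\sum_j a_jp^j\equiv n\pmod{p^k}$. Then $N_0=1$ and
\begin{equation}\label{rec}
N_{k+1}(n)=\sum_{m\in W(n)}N_k(m),\qquad W(n)=\{m\in\Z:0\le n-pm<c\}.
\end{equation}
The window $W(n)$ consists of $q$ or $q+1$ consecutive integers. Since $p\nmid c$, the windows $W(n)$ and $W(n+1)$ are equal or differ by a single endpoint.

The next lemma is the standard link between matrices and digit strings; compare \cite{Pr,PJB}.

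\begin{Lemma}\label{basic}
We have $N_k(n\pm1)\le(k+1)N_k(n)$. If $n=\sum_{j<k}i_jp^j$ with $0\le i_j<p$, then the row sums of $A_{i_0}\cdots A_{i_{k-1}}$ are $N_k(n-t)$, $0\le t<D$. Consequently
\[
\hat\rho=\lim_{k\to\infty}\max_nN_k(n)^{1/k},\qquad \check\rho=\lim_{k\to\infty}\min_nN_k(n)^{1/k},
\]
and \eqref{exps} holds.
\end{Lemma}

\begin{proof}
The first claim follows by induction, because $W(n\pm1)$ has at most one point outside $W(n)$, and that point is adjacent to $W(n)$. For the vectors $v_k(n)=(N_k(n-t))_{0\le t<D}$, equation \eqref{rec} reads $v_{k+1}(pn+i)=A_iv_k(n)$. This gives the row sums, and then the two limits.

Let $cp^k\le n<cp^{k+1}$. Each string counted by $N_k(n)$ extends to an expansion of $n$ in $f_{p,c}(m)$ ways, where $m=(n-\sum_j a_jp^j)/p^k\in[0,pc]$. Hence $N_k(n)\le f_{p,c}(n)\le CN_k(n)$ with $C=C(p,c)$. These $n$ cover all residues modulo $p^k$, so \eqref{exps} follows.
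\end{proof}

Let $c_j\in\{1,\dots,p^j-1\}$ be the residue of $c$ modulo $p^j$. For $j\ge1$ define
\[
x_j(n)=\frac{n}{p^j}-\sum_{l=1}^j\frac{c_l-1}{2p^l}\in\T,\qquad d_j(n)=\dist{x_j(n)} .
\]
The set of values of $x_j$ is symmetric about $0$. Since the numbers $(c_{l+1}-c_l)/p^l$ are digits of $c$, we have
\begin{equation}\label{phase}
x_{j-1}(n)=p\,x_j(n)+\frac{s(c_j)-1}{2}\qquad(j\ge2).
\end{equation}
In particular, $d_j(n)$ determines $d_1(n),\dots,d_{j-1}(n)$.

\subsection{A rearrangement inequality}

\begin{Lemma}\label{cross}
Let $0<u<\frac12$, and for $x,y\in[0,\frac12]$ put
\[
K(x,y)=\one[\dist{x-y}<u]+\one[\dist{x+y}<u].
\]
If $x'\le x$ and $K(x',y_1)<K(x,y_1)$, then $K(x',y)\le K(x,y)$ for all $y\ge y_1$.
\end{Lemma}

\begin{proof}
We can write
\[
K(x,y)=1+\one[x+y<u]-\one[x-y\ge u]-\one[y-x\ge u]+\one[x+y>1-u],
\]
and the four conditions are mutually exclusive. The sum of the first three terms is nonincreasing in $x$. So the hypothesis forces $y_1-x'\ge u$ or $x+y_1>1-u$. For $y\ge y_1$, the first case gives $K(x',y)=0$ and the second gives $K(x,y)=2$.
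\end{proof}

\begin{Theorem}\label{rearr}
If $d_j(n')\le d_j(n)$ for $j=1,\dots,k$, then $N_k(n')\ge N_k(n)$.
\end{Theorem}

\begin{proof}
The case $k=0$ is trivial. Suppose that $d_j(n')\le d_j(n)$ for $j\le k+1$. By \eqref{rec} and induction, it suffices to find an injection $m\mapsto m'$ from $W(n)$ to $W(n')$ with $d_j(m')\le d_j(m)$ for all $j\le k$.

Fix $j\le k$. The integers $m$ with $c_{j+1}\le n-pm<c$ cover every class modulo $p^j$ exactly $\lfloor c/p^{j+1}\rfloor$ times. Moreover,
\[
x_{j+1}(n)-x_j(m)=p^{-j-1}\Big(n-pm-\frac{c_{j+1}-1}2\Big).
\]
Hence the rest of $W(n)$ covers, once each, precisely the classes with
\[
\dist{x_{j+1}(n)-x_j(m)}<u,\qquad u=\frac{c_{j+1}}{2p^{j+1}} .
\]
Put $x=d_{j+1}(n)$ and $x'=d_{j+1}(n')$, so that $x'\le x$. For every value $y$ of $d_j$, the difference
\[
\#\{m\in W(n):d_j(m)=y\}-\#\{m\in W(n'):d_j(m)=y\}
\]
equals $K(x,y)-K(x',y)$, or half of this if $y\in\{0,\frac12\}$. By Lemma \ref{cross}, every $y$ at which the difference is negative is smaller than every $y$ at which it is positive.

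We now form pairs in stages $j=k,k-1,\dots,1$. At stage $j$ we pair, for as long as possible, an unpaired element of $W(n)$ with an unpaired element of $W(n')$ having the same value of $d_j$. By \eqref{phase}, the pairs from earlier stages also have equal $d_j$. So after stage $j$, unpaired elements of $W(n)$ remain only where the above difference is positive, and those of $W(n')$ only where it is negative. Any pair $(m,m')$ formed later therefore satisfies $d_j(m')<d_j(m)$.

Finally, $\#W(n)=q+\one[d_1(n)<c_1/(2p)]\le\#W(n')$. After stage $1$ we can thus pair the remaining elements of $W(n)$ arbitrarily. This gives the injection.
\end{proof}

We treat both radii together. Put $\zeta=0$ for $\hat\rho$ and $\zeta=\frac12$ for $\check\rho$, and set
\[
\sigma=s(c)+2\zeta(p-1),\qquad z_j(n)=x_j(n)-\zeta,\qquad y_j(n)=\dist{z_j(n)}.
\]
Thus $y_j=d_j$ or $y_j=\frac12-d_j$. From \eqref{phase} and the identity $\sum_{l\ge1}c_l/p^l=s(c)/(p-1)$ we get, for $p^j>c$,
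\begin{equation}\label{zrec}
z_{j-1}(n)=p\,z_j(n)+\frac{\sigma-1}2,\qquad
z_j(n)=\frac n{p^j}-\frac{\sigma-1}{2(p-1)}+O_c(p^{-j}).
\end{equation}
Here and below, constants in $O_c$ may depend on $p$ and $c$.

\begin{Theorem}\label{odd}
Let $c>p\ge2$. If $s(c)$ is odd, then $\hat\rho=r(s(c))$. If $s(c)+p-1$ is odd, then $\check\rho=r(s(c)+p-1)$.
\end{Theorem}

\begin{proof}
Fix $J$ with $p^J>c$. Since $\sigma$ is odd, $z_{j-1}=pz_j$ for $j>J$. Given $n$ and $k>J$, let $z\in[-\frac12,\frac12]$ represent $z_J(n)$. As $n'$ runs through the class of $n$ modulo $p^J$, the point $z_k(n')$ runs through all $w\in\T$ with $p^{k-J}w=z$. Choose $n'$ in this class with $z_k(n')=p^{J-k}z$. Then
\[
y_j(n')=y_j(n)\quad(j\le J),\qquad y_j(n')=p^{J-j}|z|\le y_j(n)\quad(J\le j\le k).
\]
Theorem \ref{rearr} gives $N_k(n')\ge N_k(n)$ if $\zeta=0$, and $N_k(n')\le N_k(n)$ if $\zeta=\frac12$.

By \eqref{zrec}, $n'$ differs modulo $p^k$ by $O_c(1)$ from $i(p^k-1)/(p-1)$, whose $k$ digits all equal $i$. By Lemma \ref{basic}, the relevant extremum of $N_k$ is therefore $k^{O_c(1)}\|A_i^k\|$. Taking $k$th roots completes the proof.
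\end{proof}

\section{Extremal products of length two}

When $\sigma$ is even, $y_j$ cannot be close to $0$ at two consecutive levels. A gain at one level must then be weighed against a loss at another, and Theorem \ref{rearr} does not do this. In this section $p$ is fixed, $c$ is large, and $o(1)$ refers to $c\to\infty$. Constants in $O$ do not depend on $c$. We put
\[
\gamma=\frac1{2p},\qquad y^*=\frac1{2(p+1)} .
\]

\subsection{A scalar potential}

Let $G_k=(p/c)^kN_k$. Take independent $a_j$, uniform on $\{0,\dots,c-1\}$, and put $\xi_j=p^{-j}(a_j-\frac{c_j-1}2)\in\T$. Then
\begin{equation}\label{prob}
G_k(n)=p^k\,\mathbb P\big(\xi_1+\dots+\xi_k=x_k(n)\big).
\end{equation}
The function $G_{k-1}$ is the average of $G_k$ over shifts by multiples of $p^{k-1}$. Hence
\begin{equation}\label{four}
G_k(n)-G_{k-1}(n)=\sum_{\substack{h\bmod p^k\\ p\nmid h}}\mu_k(h)\,e^{2\pi\mathrm ih x_k(n)},\qquad
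\mu_k(h)=\prod_{j=1}^k\frac{\sin(\pi hc_j/p^j)}{c\sin(\pi h/p^j)} .
\end{equation}
Write $\mu(h)=\lim_k\mu_k(h)$ and $\delta=\mu(1)$. Note that $0<\delta=O(1/c)$.

For $p\nmid h$, each factor of $\mu_k(h)$ is at most the corresponding factor of $\mu_k(1)$ in absolute value. To see this, let $P=p^j$ and $b=c_j$. We need
\[
|\sin(\pi hb/P)|\le\frac{|\sin(\pi h/P)\sin(\pi b/P)|}{\sin(\pi/P)},
\]
and by symmetry we may assume $1\le b\le h\le P/2$. The angles $\theta_l=\pi(h-b+1+2l)/P$, $0\le l<b$, lie in $(0,\pi)$, and the inequality is just $|\sin\sum\theta_l|\le\sum\sin\theta_l$.

\begin{Lemma}\label{pot}
There is $\alpha=\alpha(p)>0$ such that for all large $c$ there is an even function $\Phi_c$ on $\T$, with $\alpha$-H\"older norm $O(1)$, satisfying
\begin{equation}\label{birk}
\log G_k(n)=\delta\sum_{j=1}^k\Phi_c(x_j(n))+O_c(1)
\end{equation}
uniformly in $k$ and $n$. For fixed $h$, the Fourier coefficient $\widehat\Phi_c(h)$ is $\mu(h)/\delta+o(1)$ if $p\nmid h$, and $o(1)$ if $p\mid h$.
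\end{Lemma}

\begin{proof}
Put $\phi_k=G_k/G_{k-1}-1$ and $\ell_k=\max_n|\phi_k(n+1)-\phi_k(n)|$. By \eqref{rec}, $\phi_{k+1}(n)$ is the average of $\phi_k$ over $W(n)$ with weights $N_{k-1}$. In particular $\|\phi_{k+1}\|_\infty\le\|\phi_k\|_\infty\le1/q$.

First we show that these averages contract. Let $\kappa=1.1$ and $\lambda=\kappa^2/2$. Suppose that $N_{k-1}(m)\le\kappa N_{k-1}(m')$ whenever $|m-m'|\le q$. An endpoint added to a window of $q$ points receives relative weight at most $\kappa/(q+1)$. Its weighted mean distance from the other points is at most $\kappa(q+1)/2$. Hence
\begin{equation}\label{lip}
\ell_{k+1}\le\min\big\{2\kappa\|\phi_k\|_\infty/q,\ \lambda\ell_k\big\}.
\end{equation}
The supposition holds for $N_0$. If it holds for $N_0,\dots,N_{k-1}$, then $\ell_j\le2\kappa\lambda^{j-2}/q^2$ for $2\le j\le k$. For $|m-m'|\le q$ this gives
\[
|\log N_k(m)-\log N_k(m')|\le2\sum_{j\le k}|\phi_j(m)-\phi_j(m')|=O(1/q),
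\]
uniformly in $k$. So for large $c$ the supposition and \eqref{lip} hold for every $k$.

Next we bound the size of $\phi_k$. Let $J$ be least with $p^{J-1}\ge2c$. In \eqref{four} with $k=J$, bound the first $J-2$ factors by those of $\mu_J(1)$. Apply the Cauchy--Schwarz inequality and Parseval's identity to the last two. This yields
\[
\|G_J-G_{J-1}\|_\infty\le\mu_{J-2}(1)\,p^J/c=O(\delta),
\]
because the factors of $\mu(1)$ with $j\ge J-1$ are at least $(\sin t)/t$, where $t=\pi c/p^j\le\pi2^{J-2-j}$. Also $G_{J-1}\ge(1-1/q)^J\ge\frac12$. Thus
\[
\|\phi_k\|_\infty=O(\delta),\qquad \ell_k=O(\delta\lambda^{k-J}/c)\qquad(k>J).
\]

Let $\bar\phi_k$ be the piecewise linear function on $\T$ with $\bar\phi_k(x_k(n))=\phi_k(n)$. It is even, since $\phi_k(n)$ depends only on $d_k(n)$ by Theorem \ref{rearr}. For $k>J$ its Lipschitz constant is $O(\delta(p\lambda)^{k-J})$. For $m\in W(n)$ we have $\dist{x_{k+1}(n)-x_k(m)}\le c/p^{k+1}$, so $\|\bar\phi_{k+1}-\bar\phi_k\|_\infty=O(\delta\lambda^{k-J})$. Hence $\bar\phi_k$ converges at this rate to a function $\phi$ whose $\alpha$-H\"older norm is $O(\delta)$, where $\alpha=\log_p(1/\lambda)<1$. The function $\Phi_c=\delta^{-1}\log(1+\phi)$ satisfies \eqref{birk}.

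Finally, take $k=J+\lfloor\sqrt q\rfloor$. Then $G_{k-1}=1+o(1)$, so
\[
\Phi_c(x_k(n))=\delta^{-1}\big(G_k(n)-G_{k-1}(n)\big)+o(1)
\]
uniformly in $n$. Multiply by $e^{-2\pi\mathrm ihx_k(n)}$ and average over $n$. Since $\mu_k(h)=\mu(h)+o(\delta)$ for $p\nmid h$, the last assertion follows from \eqref{four}.
\end{proof}

We also need a modification of \eqref{prob}. Let $\J$ be a finite set of positive integers. For $j\notin\J$, take $a_j$ uniform on $\{0,\dots,c_j-1\}$ and put $c_j'=c_j$. For $j\in\J$, take $a_j$ uniform on $\{c_j,\dots,p^j-1\}$ and put $c'_j=c_j-p^j$. We call this the \emph{$\J$-model}, and write $M_k(n)\ge0$ for the resulting right-hand side of \eqref{prob}.

Let $L$ be least such that $c_j'=c$ for all $j>L$, and put $t_l=\prod_{j>l}c/c'_j$. In the $\J$-model the $h$th Fourier coefficient of the law of $\xi_j$ is unchanged if $p^j\mid h$, and is multiplied by $c/c_j'$ otherwise. So for $p\nmid h$ the law of $\sum_j\xi_j$ has $h$th coefficient $t_0\mu(h)$. Sorting frequencies by the highest power of $p$ dividing them, we also obtain
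\begin{equation}\label{M}
M_k=\sum_{l=0}^{L-1}t_l\,(G_{k-l}-G_{k-l-1})+G_{k-L}\qquad(k\ge L).
\end{equation}

\subsection{Limit shapes of the potential}

A \emph{bell} is a bounded, nonconstant, even probability density on $\T$ which is nonincreasing on $[0,\frac12]$. A bell $f$ is a constant plus a positive mixture of indicators $\one_{[-u,u]}$ with $0<u<\frac12$. Let $\Sigma(f)\subset[0,\frac12]$ be the closed support of the mixing measure. On $(0,\frac12)$ we have
\begin{equation}\label{trap}
-\big(\one_{[-u,u]}*\one_{[-v,v]}\big)'=\one_{(|u-v|,\ \dist{u+v})}.
\end{equation}
Hence the convolution of two bells is a bell, and
\begin{equation}\label{supp}
\Sigma(f*g)=\bigcup_{u\in\Sigma(f),\ v\in\Sigma(g)}\big[\,|u-v|,\ \dist{u+v}\,\big].
\end{equation}

We use two kinds of \emph{elementary} bells. The first is the uniform density on a proper arc centred at $0$. The second is the convolution of such a density, on an arc whose length is a multiple of $p^{-l}$ ($l\ge1$), with the uniform law on a progression centred at $0$ that has step $p^{-l}$ and fewer than $p^l$ terms. This is a step function. Its values are proportional to the sizes of the intersections of one arc of $\Z/p^l\Z$ with the translates of another.

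A \emph{variant} of a convolution of elementary bells is obtained by replacing finitely many of the arcs and progressions by their complements. The complement of a progression is taken in its coset of $p^{-l}\Z$.

\begin{Lemma}\label{flat}
Let $F$ be a finite convolution of elementary bells. If $F$ is constant on an open arc of length greater than $1/p$ centred at $0$ or $\frac12$, then some variant of $F$ vanishes on this arc.
\end{Lemma}

\begin{proof}
We prove by induction that this holds and that $\Sigma(F)$ has no gap longer than $1/p=2\gamma$. For an elementary bell, $\Sigma$ is a point or a progression of step $p^{-l}$. The claim about variants is clear for the first kind. For the second kind, note that when the intersection of two arcs is largest, one contains the other. When it is smallest, either the arcs or their complements are disjoint.

Let $F=f*g$, where $f$ and $g$ have both properties. The sets $\Sigma(f)\pm\Sigma(g)$ have no gap longer than $2\gamma$, and by \eqref{supp} neither has $\Sigma(F)$. Let $[u_0,u_1]$ and $[v_0,v_1]$ be the convex hulls of $\Sigma(f)$ and $\Sigma(g)$.

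Suppose that $F$ is constant on $(-w,w)$, where $w>\gamma$. Then $\Sigma(f)-\Sigma(g)$ misses $(-w,w)$ and so lies on one side of it, say $u_0-v_1\ge w$. Both $u_0$ and $\frac12-v_1$ exceed $\gamma$. So $f$ has a variant vanishing on $(-u_0,u_0)$, and $g$ has one supported in $[-v_1,v_1]$. Their convolution vanishes on $(-w,w)$.

Suppose instead that $F$ is constant on $\frac12+(-w,w)$. Then $\Sigma(f)+\Sigma(g)$ misses this interval, so $u_1+v_1\le\frac12-w$ or $u_0+v_0\ge\frac12+w$. In the first case use variants supported in $[-u_1,u_1]$ and $[-v_1,v_1]$. In the second use variants vanishing on $(-u_0,u_0)$ and $(-v_0,v_0)$.
\end{proof}

\begin{Lemma}\label{shape}
Every sequence $c\to\infty$ with $p\nmid c$ has a subsequence along which $\Phi_c$ converges uniformly to a function $\Phi$ with the following properties.
\begin{enumerate}
\item[(1)] $\Phi$ is absolutely continuous. On $(0,\frac12)$, the function $-\Phi'$ is a nonzero positive mixture of indicators of intervals $(a,b)\subset(0,\frac12)$ with midpoints in $[\gamma,\frac12-\gamma]$.
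\item[(2)] Suppose that $\Phi$ is constant on $\zeta+[-\gamma,\gamma]$, and let $\gamma'<\gamma$. Then for large $c$ in the subsequence one can choose $\J$ so that $p^L/c$ stays bounded, and $M_k(n)=0$ whenever $k$ is large and $y_k(n)\le\gamma'$. Moreover $t_0<0$ if $\zeta=0$, and $t_0>0$ if $\zeta=\frac12$.
\end{enumerate}
\end{Lemma}

\begin{proof}
A uniformly convergent subsequence exists by Lemma \ref{pot}. Call $j\ge1$ \emph{active} if $\dist{c/p^j}\ge\gamma$. We may assume that the number of active indices tends to infinity or is bounded.

Suppose that it tends to infinity. With $D_h(x)=\sin(\pi hx)/(h\sin\pi x)$ we have
\[
\mu(h)/\delta=\prod_jD_h(c_j/p^j)\Big/\prod_jD_h(p^{-j})\qquad(p\nmid h).
\]
The denominator is nonzero and independent of $c$. We have $|D_h|\le1$, and for $h\ge2$ the function $|D_h(x)|$ is bounded away from $1$ on $\dist x\ge\gamma$. Lemma \ref{pot} gives $\Phi(x)=2\cos2\pi x$. Then (1) holds with intervals centred at $\frac14$, and (2) is vacuous.

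Suppose now that the number is bounded. Let $b_j$ be a residue of $c$ modulo $p^j$ of least absolute value. Then $b_j-b_{j-1}=e_jp^{j-1}$ with $|e_j|\le p$, and $e_j=0$ unless $j$ is active. After passing to a subsequence and grouping terms, we get
\[
c=\sum_{\nu=0}^wB_\nu p^{s_\nu},\qquad s_0=0,\quad s_{\nu+1}-s_\nu\to\infty,
\]
with fixed $w\ge1$ and fixed integers $B_\nu$ not divisible by $p$. Put $s_{w+1}=\infty$. For $1\le l\le s_{\nu+1}-s_\nu$ we have, uniformly in $l$,
\begin{equation}\label{blocks}
c/p^{s_\nu+l}\equiv(B_\nu+o(1))/p^l\pmod 1,
\end{equation}
with no error term if $\nu=0$.

Take $\J=\{j:c_j>p^j/2\}$. We may assume that the parity of $\#\J$ is constant. In the $\J$-model, $\xi_j-\frac12\one[j\in\J]$ is uniform on a progression centred at $0$, with step $p^{-j}$ and $p^j\dist{c/p^j}$ terms. For $j=s_\nu+l$ it converges in law to a variable $X_{\nu l}$. Here $X_{0l}$ is uniform on a progression of step $p^{-l}$, and for $\nu\ge1$ the variable $X_{\nu l}$ is uniform on an arc of length $\dist{B_\nu/p^l}$. By \eqref{blocks}, the terms with $l>l_0$ have total size $O(p^{-l_0})$. So the law of $\sum_j\xi_j$ converges to that of $\frac12\#\J+\sum X_{\nu l}$, where the $X_{\nu l}$ are independent.

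Let $F$ be the density of this limit, and $F_0$ that of $\sum X_{\nu l}$. Grouping $X_{0l}$ with $X_{1l}$ shows that $F_0$ is a convolution of elementary bells. We have $\widehat F_0(1)>0$. Because of $X_{11}$, the coefficients $\widehat F_0(h)$ vanish at nonzero multiples of $p$. For $p\nmid h$ we have $\widehat F(h)=\lim t_0\mu(h)$. Lemma \ref{pot} therefore gives
\begin{equation}\label{PhiF}
\Phi=(F-1)/\widehat F(1),\qquad \widehat F(1)=\lim t_0\delta .
\end{equation}
Thus $\Phi(x)$ is a positive multiple of $F_0(x)-1$ or of $1-F_0(\frac12-x)$.

Write $F_0=f*g$, where $f$ is the density of $X_{01}+X_{11}$ and $g$ is a bell. The set $\Sigma(f)$ consists of multiples of $\gamma$ in $(0,\frac12)$, so it lies in $[\gamma,\frac12-\gamma]$. The midpoint of the interval in \eqref{trap} is $\max(u,v)$ if $u+v\le\frac12$, and $\frac12-\min(u,v)$ otherwise. In both cases it lies between $u$ and $\frac12-u$. This proves (1).

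For (2), take a different factorization $F_0=f*g$. Let $f$ be a finite convolution of the elementary factors, so long that the remaining bell $g$ has support $[-\eta,\eta]$ with $0<\eta<\gamma$. By hypothesis $F_0$ is constant on an arc of half-length $\gamma$ centred at $0$ or $\frac12$. Taking $v=\eta$ in \eqref{supp} shows that $f$ is constant on the concentric open arc of half-length $\gamma+\eta$. By Lemma \ref{flat}, a variant of $f$ vanishes there. So a variant of $F_0$ vanishes on the original arc.

Complementing $X_{\nu l}$ corresponds to moving the index $s_\nu+l$ into or out of $\J$. Make these finitely many changes. Then $L\le s_w+O(1)$, so $p^L/c$ is bounded. The new limit density $F$ vanishes on $\zeta+[-\gamma,\gamma]$ and still satisfies \eqref{PhiF}. By \eqref{blocks}, for large $k$ the support of $\xi_1+\dots+\xi_k$ lies within $o(1)$ of the support of $F$. This gives the vanishing of $M_k$. Finally, $\Phi(0)>0>\Phi(\frac12)$ by (1), since $\Phi$ has mean zero. As $F(\zeta)=0$, the sign of $t_0$ follows from \eqref{PhiF}.
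\end{proof}

\subsection{The digit-sum rule for large $c$}

\begin{Theorem}\label{even}
For every $p\ge2$ there is $c_0(p)$ such that both equalities in \eqref{rule} hold for all $c\ge c_0(p)$.
\end{Theorem}

\begin{proof}
Suppose that one of the equalities fails for infinitely many $c$. By Theorem \ref{odd}, $\sigma$ is even for these $c$. Pass to a subsequence as in Lemma \ref{shape}.

For even $k$, let $n_k$ be the integer whose $k$ digits are $i,i+1,i,i+1,\dots$. Lemma \ref{basic} gives $N_k(n_k)^{1/k}\to r(\sigma)$. The two real numbers with these alternating digits after the point are $(i+\frac12)/(p-1)\pm y^*$. So \eqref{zrec} gives
\begin{equation}\label{star}
y_j(n_k)=y^*+O_c(p^{-j})\qquad(j\le k).
\end{equation}
We show that for large $c$, the value $N_k(n_k)$ is within a bounded factor of the relevant extremum of $N_k$. This will be a contradiction.

Put $\Psi_c(y)=\Phi_c(y)$ if $\zeta=0$, and $\Psi_c(y)=-\Phi_c(\frac12-y)$ if $\zeta=\frac12$. The limit $\Psi$ of $\Psi_c$ again has property (1) of Lemma \ref{shape}.

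\medskip
\emph{Case 1: $\Psi$ is not constant on $[0,\gamma]$.}
Let $\tau y=(\frac12-y)/p$, so that $\tau y-y^*=-(y-y^*)/p$. For $y=y^*+\eta\in(y^*,\frac12]$ consider
\[
\Delta(y)=2\Psi(y^*)-\Psi(y)-\Psi(\tau y).
\]
An interval $I=(a,b)$ of the mixture for $-\Psi'$ contributes
\[
|I\cap(y^*,y^*+\eta)|-|I\cap(y^*-\eta/p,y^*)| .
\]
If $a<y^*$, this is $\min(\eta,b-y^*)-\min(\eta/p,y^*-a)$, which is positive because $a+b\ge2\gamma>2y^*$. If $a\ge y^*$, it is nonnegative, and it is positive when $a<\gamma\le y$. The intervals with $a<\gamma$ have positive total weight. Hence $\Delta\ge0$ on $[y^*,\frac12]$, and $\Delta\ge\varepsilon$ on $[\gamma,\frac12]$ for some $\varepsilon>0$.

For $y\ge y^*$ we also have $\Psi(y)-\Psi(y^*)\le-\Delta(y)$. Grouping consecutive terms in pairs, we obtain
\begin{equation}\label{block}
\sum_{l=0}^{m}\big(\Psi(\tau^ly)-\Psi(y^*)\big)\le-\varepsilon\qquad(m\ge0,\ \gamma\le y\le\tfrac12).
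\end{equation}
Replacing $\Psi$ by $\Psi_c$ changes this sum by at most
\[
\sum_{l\ge0}\min\big\{2\|\Psi_c-\Psi\|_\infty,\ O(p^{-\alpha l})\big\}=o(1).
\]
So for large $c$, all the sums \eqref{block} formed with $\Psi_c$ are negative.

Let $n$ be arbitrary and $p^j>c$. By \eqref{zrec}, $y_j(n)\le\gamma$ implies $y_j(n)=\tau y_{j-1}(n)$. Start a new block at each such $j$ with $y_j(n)>\gamma$. Every block has the form $y,\tau y,\dots,\tau^my$ with $y>\gamma$. The terms before the first block contribute $O_c(1)$ to the following sum, by H\"older continuity. Therefore
\[
\sum_{j\le k}\big(\Psi_c(y_j(n))-\Psi_c(y^*)\big)\le O_c(1).
\]
For $n=n_k$ this sum is bounded in absolute value, by \eqref{star}. The claim now follows from \eqref{birk}.

\medskip
\emph{Case 2: $\Psi$ is constant on $[0,\gamma]$.}
Choose $\J$ by Lemma \ref{shape}(2), with $y^*<\gamma'<\gamma$. Put $\beta_l=t_l/t_0=\prod_{j\le l}c'_j/c$. Then \eqref{M} becomes
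\[
M_k/t_0=\sum_{l=0}^LQ_lG_{k-l},\qquad Q_0=1,\quad Q_l=\beta_l-\beta_{l-1}\quad(l\ge1).
\]
We have $|c_j'|<p^j$, and $p^L/c$ is bounded. So the numbers $5|c_j'|/c$ with $j\le L$ are bounded, all but boundedly many are below $\frac12$, and the first is $O(1/c)$. It follows that $\sum_{l=1}^L5^l|\beta_l|=o(1)$.

Thus $Q(X)=\sum_lQ_lX^l$ equals $1-X+o(1)$ on $[0,2]$ and has a real root $\theta=1+o(1)$. Write $Q(X)=(1-X/\theta)\sum_{l<L}R_lX^l$. Then $R_0=1$ and $R_l=-\sum_{m>l}Q_m\theta^{m-l}$, so
\[
\sum_{l\ge1}2^l|R_l|\le\sum_{m\ge2}m2^m|Q_m|=o(1).
\]
Since $G_{k-l}\le2^lG_k$, the function $H_k=\sum_{l<L}R_lG_{k-l}$ lies between $G_k/2$ and $2G_k$. It satisfies
\[
H_k-\theta^{-1}H_{k-1}=M_k/t_0\qquad(k\ge L).
\]

The right-hand side is nonpositive if $\zeta=0$ and nonnegative if $\zeta=\frac12$. So $\theta^kG_k(n)$ is bounded above in the first case, and bounded away from zero in the second, uniformly in $k$ and $n$. By \eqref{star}, $M_j(n_k)=0$ for $j_0\le j\le k$, with $j_0$ independent of $k$. Hence $\theta^kG_k(n_k)$ lies between two positive constants. This proves the claim.
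\end{proof}

\begin{Corollary}
For fixed $p$ and all sufficiently large $c$ not divisible by $p$, the number $\log(\hat\rho/\check\rho)$ lies between two positive multiples, depending only on $p$, of
\[
\delta=\prod_{j\ge1}\frac{|\sin(\pi c/p^j)|}{c\sin(\pi/p^j)} .
\]
\end{Corollary}

\begin{proof}
By Theorem \ref{even}, \eqref{zrec} and \eqref{birk},
\[
\log(\hat\rho/\check\rho)=\delta\big(\Phi_c(y')-\Phi_c(\tfrac12-y'')\big)
\]
with $y',y''\in\{0,y^*\}$. The bracket is bounded. Each of its limit points is positive by Lemma \ref{shape}(1), because $y^*<\gamma$.
\end{proof}

\section{Examples}

\subsection{A ternary case with both radii attained by single matrices}

Let $(p,c)=(3,11)$. Since $11=(102)_3$, we have $s(c)=3$. Here
\[
A_0=\bmat{1&1&1&1&0\\0&1&1&1&0\\0&1&1&1&1\\0&1&1&1&1\\0&0&1&1&1},\qquad
A_1=\bmat{1&1&1&1&0\\1&1&1&1&0\\0&1&1&1&0\\0&1&1&1&1\\0&1&1&1&1}.
\]
Theorem \ref{odd} gives $\hat\rho=\rho(A_1)=2+\sqrt3$ and $\check\rho=\rho(A_0)=(3+\sqrt{17})/2$.

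\subsection{A family with a flat potential}

Let $p\ge4$ and $c=3p^m+1$ with $m\ge1$, so that $s(c)=4$. Take $\J=\{m+1\}$. Then $\xi_1=\dots=\xi_m=0$, and for $k>m$,
\[
\dist{\xi_1+\dots+\xi_k}\ge\frac3{2p}-\frac3{2p(p-1)}>y^* .
\]
Since $t_0<0$, identity \eqref{M} gives
\[
N_k\le3p^{m-1}N_{k-1}+3p^{m-2}N_{k-2}+\dots+3N_{k-m}+N_{k-m-1}.
\]
By \eqref{star}, equality holds for large $k$ along the alternating digits $1,2$. The coefficients are positive. So for every $m$ we have $\hat\rho=\rho(A_1A_2)^{1/2}$, and this number is the positive root of
\[
X^{m+1}=3p^{m-1}X^m+3p^{m-2}X^{m-1}+\dots+3X+1 .
\]

\subsection{Comparison with earlier computations}

The following cases are not covered by our theorems, so they serve as checks of \eqref{rule}. For $c=p+1$ the rule predicts $\hat\rho=\rho(A_0A_1)^{1/2}=(1+\sqrt5)/2$, in agreement with \cite{De,CS}.

For $(p,c)=(3,14)$ we have $s(c)=4$. The rule predicts
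\[
\hat\rho=\rho(A_1A_2)^{1/2}\approx4.722,\qquad \check\rho=\rho(A_0A_1)^{1/2}\approx4.61 .
\]
The first number is the value approached by the rank-one approximations in \cite[Table 1]{LX}. Our $A_1$ and $A_2$ are the second and third of the matrices printed there.

\section{Concluding Remarks}

The digit sum of $c$ selects the extremal products for the generalized partition function. We have proved this for all $(p,c)$ when the selected product is a single matrix, and for all large $c$ in each base when it has two factors. The second proof uses compactness and gives no value for $c_0(p)$. We know of no exception to \eqref{rule} and expect that there is none, but the products of length two with $c<c_0(p)$ are not settled here in general.

\end{document}
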